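# Sharp intervention thresholds for equilibria in a two-firm multi-leader-follower electricity market

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a multi-leader-follower (multi-L/F) game, each leader optimizes while anticipating the response of a common follower. Inequality constraints in the follower's problem make that response nonsmooth, and an equilibrium may then fail to exist. Pang and Fukushima [10] gave a small example, and Hu and Ralph [8] gave examples from electricity markets.

Hu and Fukushima [7] introduced a market in which two firms bid to an independent system operator (ISO) and the government penalizes unbalanced supplies. Their existence theory does not allow inequality constraints in the follower's problem. Hori [5] added capacity and nonnegativity constraints and applied a Gauss-Seidel penalty method. He showed that, if the method converges and certain regularity conditions hold, its limit is a strong (S-) stationary equilibrium. He also studied the interventionism parameters $\zeta_i$ numerically.

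Whether this market has such an equilibrium is not settled in [5]. Existence results based on a quasi-potential [9] or on convex reduced costs [3] do not cover it, and the smoothing method of [6] concerns weaker stationarity in general. For a single node, capacity constraints are known to be able to destroy price equilibria between substitutes. This observation goes back to Edgeworth; see Benassy [1] for differentiated goods.

In this paper, we determine which interventionism parameters guarantee an equilibrium, for any number of nodes. Let $a^{\rm I},a^{\rm II}$ be the capacities, let $\beta_i$ be the demand slope at node $i$, and put
$$\zeta_i^*:=\beta_i a^{\rm I}a^{\rm II}.$$
With nonnegative bids, we prove the following for both L/F Nash and S-stationary equilibria.

- An equilibrium is guaranteed for all demand levels and all sufficiently small transaction costs (in the sense of Theorem 4) if and only if $\zeta_i>\zeta_i^*$ at every node or $\zeta_i=\zeta_i^*$ at every node.
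- With at least two nodes, an equilibrium is guaranteed for all demand levels and all transaction costs if and only if $\zeta=\zeta^*$.

In the remaining cases, existence fails on an open set of demand levels and transaction costs. Hence the convergence theorem of [5] cannot be made unconditional even for its own application.

## 2 Electricity market and its reformulation

We first recall the model of [5]. There are $M$ nodes, and all constants $a^\nu,\alpha_i,\beta_i,\zeta_i,\tau_i^\nu$ are positive. Firm $\nu\in\{{\rm I},{\rm II}\}$ chooses bids $x^\nu\in\Re^M_+$ to maximize its profit
$$\pi^\nu:=\sum_{i=1}^M\Big[x_i^\nu y_i^\nu-\frac{\tau_i^\nu}{2}(x_i^\nu)^2\Big].\tag{1}$$
The ISO chooses quantities $y^\nu\in Y^\nu:=\{y\ge0\mid\sum_i y_i\le a^\nu\}$ to minimize
$$\sum_{i=1}^M\Big[\frac{\zeta_i}{2}\Big(\frac{y_i^{\rm I}}{a^{\rm I}}-\frac{y_i^{\rm II}}{a^{\rm II}}\Big)^2-\alpha_i(y_i^{\rm I}+y_i^{\rm II})+\frac{\beta_i}{2}(y_i^{\rm I}+y_i^{\rm II})^2+x_i^{\rm I}y_i^{\rm I}+x_i^{\rm II}y_i^{\rm II}\Big].$$

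From now on, unprimed symbols refer to one firm and primed symbols to its rival. Every definition and general statement also applies with the roles exchanged. Let $[t]_+:=\max\{0,t\}$ and
$$b_i:=\beta_i+\frac{\zeta_i}{a^2},\qquad k_i:=\frac{\zeta_i-\zeta_i^*}{aa'},\qquad B_i:=b_i-\frac{k_i^2}{b_i'}.$$
The Hessian $H$ of the ISO's objective is positive definite, with diagonal blocks $\begin{pmatrix}b_i&-k_i\\-k_i&b_i'\end{pmatrix}$. Thus $B_i>0$ and $b_i'B_i=b_iB_i'$. The two supplies at node $i$ are substitutes if $k_i<0$ and complements if $k_i>0$. Direct calculation gives
$$a(b_i+k_i)=a'(b_i'+k_i),\qquad ab_i-a'k_i=\beta_i(a+a').\tag{2}$$

The KKT conditions of the ISO consist of
$$\begin{gathered}x_i+\lambda-\mu_i=\alpha_i-b_iy_i+k_iy_i',\\ 0\le\mu_i\perp y_i\ge0,\qquad 0\le\lambda\perp a-\textstyle\sum_i y_i\ge0,\end{gathered}\tag{3}$$
and their primed versions. Their solution is unique and piecewise affine in the bids.

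**Definition 1** A pair $(x,x')$ is a *L/F Nash equilibrium* if each firm's bid globally maximizes its profit, given the rival's bid and the ISO's response. It is a *B-stationary equilibrium* if neither firm has a feasible direction in which its profit has a positive directional derivative.

Maximizing (1) subject to (3) is a mathematical program with complementarity constraints (MPCC). Its *relaxed problem* at a feasible point is obtained by dropping the orthogonality conditions and fixing at zero each member of a complementary pair whose partner is positive.

**Definition 2** A pair $(x,x')$, together with the solution of (3), is an *S-stationary equilibrium* if it is a KKT point of each firm's relaxed problem [12].

Since the constraints are affine, this means that the linearized profit cannot increase on the relaxed feasible set. Both L/F Nash and S-stationary equilibria are B-stationary.

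## 3 Existence of equilibria

In this section, we first give a sufficient condition for a bid to be globally optimal. We then construct bids that satisfy it for both firms. We write
$$p_i:=y_i-\tau_ix_i,$$
and $N_Y(y)$ denotes the normal cone of $Y$ at $y$.

### 3.1 A sufficient condition for global optimality

The next proof rewrites the revenue by means of complementarity, a familiar device in bidding problems [4]. Its last step controls deviations that drive the rival out of a node.

**Lemma 1** Let $k_i>0$ for all $i$. Let $(y,y')\in Y\times Y'$, and suppose that the bids
$$x_i=\alpha_i-b_iy_i+k_iy_i',\qquad x_i'=\alpha_i-b_i'y_i'+k_iy_i\tag{4}$$
are nonnegative. Suppose that $m\in N_Y(y)$, $n\in N_{Y'}(y')$ and $s\in\Re^M$ satisfy, for all $i$,
$$b_ip_i-k_is_i=x_i-m_i,\qquad k_ip_i-b_i's_i=n_i,\tag{5}$$
$$s_i\le(1+B_i/b_i)\,y_i',\tag{6}$$
and that
$$\sum_i\tau_ix_i\le a,\qquad \sum_i\min\{s_i,y_i'\}\ge0.\tag{7}$$
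Then $x$ is a global best response to $x'$ and is S-stationary for the firm's MPCC.

*Proof.* By (4), the ISO responds with $(y,y')$ and zero multipliers. Consider another bid $x+\Delta x$, with response $(y+\Delta y,y'+\Delta y')$ and multipliers $\lambda,\lambda',\mu,\mu'$. Put $v_i:=\mu_i-\lambda$ and $v_i':=\mu_i'-\lambda'$. Then
$$\Delta x_i=-b_i\Delta y_i+k_i\Delta y_i'+v_i,\qquad 0=-b_i'\Delta y_i'+k_i\Delta y_i+v_i'.\tag{8}$$
By (5) and (8), the linear part of the change in profit is
$$L:=x^\top\Delta y+p^\top\Delta x=m^\top\Delta y+n^\top\Delta y'+p^\top v+s^\top v'\le p^\top v+s^\top v'.$$

This bound also holds on the relaxed feasible set. On that set, $\mu_i>0$ requires $y_i=0$, so that $p_i\le0$. Likewise, $\mu_i'>0$ requires $y_i'=0$, so that $s_i\le0$ by (6). Furthermore, $\lambda>0$ requires $\sum_iy_i=a$, so that $\sum_ip_i\ge0$ by (7). Finally, $\sum_is_i\ge0$ by (7). Hence $L\le0$ there, which proves S-stationarity.

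We return to the actual response. Let
$$Q_i:=b_i\Delta y_i^2-2k_i\Delta y_i\Delta y_i'+b_i'(\Delta y_i')^2\ge B_i\Delta y_i^2 .$$
Complementarity gives $(y+\Delta y)^\top v=-\lambda a$, and similarly for the rival. So (8) yields
$$\Delta x^\top\Delta y=-\sum_iQ_i-\lambda a-y^\top v-\lambda'a'-y'^\top v'.$$
Since $\Delta\pi\le L+\Delta x^\top\Delta y$, we obtain
$$\Delta\pi\le-\sum_iQ_i-\Big[\lambda a+\sum_i\tau_ix_iv_i\Big]-\Big[\lambda'a'+\sum_i(y_i'-s_i)v_i'\Big].$$
The first bracket is nonnegative by (7) and $v_i\ge-\lambda$. Also, (7) implies $\sum_i[y_i'-s_i]_+\le a'$. Using $v_i'\ge-\lambda'$, we get
$$\Delta\pi\le\sum_i\big([s_i-y_i']_+v_i'-Q_i\big).$$

Only terms with $v_i'>0$ can be positive. For such a term, $\mu_i'>0$, so $\Delta y_i'=-y_i'$, and (8) gives $-k_i\Delta y_i=b_i'y_i'+v_i'$. By $k_i^2<b_ib_i'$ and (6),
$$Q_i\ge\frac{4B_ib_i'}{k_i^2}\,y_i'v_i'\ge\frac{B_i}{b_i}\,y_i'v_i'\ge[s_i-y_i']_+v_i'.$$
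Thus $\Delta\pi\le0$. ∎

### 3.2 Construction of an equilibrium

The vector $n$ in Lemma 1 is the firm's shadow price for its rival's constraints, and there is freedom in choosing it. Rosen [11] selects equilibria by making the players' multipliers proportional. We use a truncated variant, in which the ratio is $a/(2a')$ above an endogenous level $\ell$.

**Theorem 1** Suppose that $\zeta_i>\zeta_i^*$ for all $i$. Then there is $\varepsilon>0$, depending only on $a^{\rm I},a^{\rm II},\beta,\zeta$, such that the market has an S-stationary L/F Nash equilibrium whenever
$$\tau_i^\nu\alpha_i\le\varepsilon\quad\text{for all } i,\nu.\tag{9}$$

*Proof.* **Step 1: a fixed point.** Given $(y,y')\in Y\times Y'$ and $\ell\ge0$, define the bids by (4). Define $m,m',n,n'$ by
$$m_i=x_i-B_ip_i-\frac{k_i}{b_i'}n_i,\qquad n_i=\frac{a}{2a'}[m_i'-\ell]_+\tag{10}$$
and the primed equations. Eliminating the other unknowns leaves a fixed point equation for $m_i$ with Lipschitz constant at most $k_i^2/(4b_ib_i')<1$. Hence the solution is unique and continuous in $(y,y',\ell)$. With $s_i:=(k_ip_i-n_i)/b_i'$, equations (5) hold.

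Let $\eta:=\max\{0,m_1,\dots,m_M\}$. Since $m_i\le x_i-B_ip_i$, the numbers $\eta,\eta'$ have an upper bound $\bar\ell$ independent of $(y,y',\ell)$. Let $P$ denote Euclidean projection. By Brouwer's theorem, the map
$$(y,y',\ell)\mapsto\big(P_Y(y+m),\ P_{Y'}(y'+m'),\ \min\{\eta,\eta'\}\big)$$
has a fixed point in $Y\times Y'\times[0,\bar\ell]$. At this point $m\in N_Y(y)$, that is,
$$y_i>0\ \Rightarrow\ m_i=\eta,\qquad \eta>0\ \Rightarrow\ \textstyle\sum_iy_i=a.$$
Moreover, $0\le n_i\le\frac{a}{2a'}(\eta'-\ell)$, with equality on the right if $y_i'>0$. This upper bound is positive only if $\sum_iy_i'=a'$. Therefore $n\in N_{Y'}(y')$.

The bids are positive. If $y_i=0$, this follows from (4). If $y_i>0$, then (10) gives $(1+\tau_iB_i)x_i\ge B_iy_i$. By (2) and (4), $ax_i+a'x_i'\le(a+a')\alpha_i$. Thus (9) implies $\tau_ix_i=O(\varepsilon)$, where all implied constants depend only on $a,a',\beta,\zeta$. In particular, the first inequality of (7) holds for small $\varepsilon$.

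**Step 2: proof of (6).** Fix a node and omit its index. Put
$$K:=b+k+B,\qquad E:=m'-\ell-\frac{k}{b'}n.$$
Computing $x'-x$ from (4) and from (10) gives
$$(b+k)y+Bp-E=(b'+k)y'+B'p'-E'.\tag{11}$$
By (2),
$$\frac{2a'}{a}-\frac{k}{b'}=\frac{2(b+k)}{b'+k}-\frac{k}{b'}=\frac{K}{b'+k}.$$
Consequently,
$$E\le\frac{Kn}{b'+k},\quad\text{with equality if } m'\ge\ell.\tag{12}$$

If $y=0$, then $p\le0$ and $s\le0$, so (6) holds. If $y>0$, then $m=\eta\ge\ell$, and the primed version of (12) gives $E'\ge0$. Since $p\le y$ and $p'\le y'$, (11) and (12) imply
$$Kp\le\frac{Kn}{b'+k}+K'y',\qquad\text{and hence}\qquad s\le\frac{kK'}{b'K}\,y'.$$
Now $kK'-b'K=kB'-2b'B\le kb'B/b$ and $k<K$. This proves (6).

**Step 3: proof of the second inequality of (7).** Suppose first that $\eta'\le\eta$. Then $\ell=\eta'$, $n=0$ and $s_i=k_ip_i/b_i'$. If $\eta=0$, then (10) gives $B_ip_i\ge x_i>0$, and the inequality follows. If $\eta>0$, then $\sum_iy_i=a$. Since $s_i\le2y_i'$ by (6),
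$$\sum_i\min\{s_i,y_i'\}\ge\sum_i\min\{s_i,s_i/2\}\ge\frac a2\min_i\frac{k_i}{b_i'}-O(\varepsilon),$$
which is positive for small $\varepsilon$.

Suppose next that $\eta'>\eta$. Then $\ell=\eta$ and $\sum_iy_i'=a'$. At each node, $n'=0$ and $E'=m-\ell\le0$. If $m'\ge\ell$, then (11) and (12) give
$$y\ge\frac{n}{b'+k}+\frac{K'}{K}y'-O(\varepsilon).$$
If $m'<\ell$, then $n=y'=0$, and the same inequality holds. It follows that
$$s+y\ge\frac{(b'+k)K'}{b'K}\,y'-O(\varepsilon),\qquad y'+y\ge\frac{K+K'}{K}\,y'-O(\varepsilon).$$
Both coefficients of $y'$ exceed $a/a'=(b'+k)/(b+k)$, because
$$(b+k)K'-b'K=k(b+k+B')>0,$$
$$(b+k)(K+K')-(b'+k)K=bK+k(b+k+B')>0.$$
Let $\Gamma>a/a'$ be the least of these coefficients over all nodes. Summation gives
$$\sum_i\min\{s_i,y_i'\}\ge\Gamma a'-a-O(\varepsilon),$$
which is again positive for small $\varepsilon$.

The construction is symmetric, so Lemma 1 applies to both firms. ∎

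### 3.3 Arbitrary transaction costs

In two situations, condition (9) is unnecessary.

**Theorem 2** Let $\alpha$ and $\tau$ be arbitrary positive data.

(a) If $\zeta=\zeta^*$, the market has an S-stationary L/F Nash equilibrium.

(b) If $M=1$ and $\zeta_1>\zeta_1^*$, the market has a L/F Nash equilibrium.

*Proof.* (a) Here $k=0$, so the firms do not interact. Each profit is continuous and tends to $-\infty$ as $\|x\|\to\infty$, so it has a maximizer on $\Re_+^M$. We have $y_i=[\alpha_i-x_i-\lambda]_+/b_i$. Raising negative bids to zero does not raise $\lambda$, and therefore does not lower the profit. Thus the maximizer is also optimal on $\Re^M$.

Remove the constraint $x\ge0$ and the rival's part of (3). The remaining MPCC satisfies MPCC-LICQ: each equation contains its own variable $x_i$, and the active constraints of $Y$ are linearly independent. A local solution satisfying MPCC-LICQ is S-stationary [12]. We give zero multipliers to the removed constraints.

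(b) Repeat the fixed point construction of Step 1 with
$$p:=[y-\tau x]_+,\qquad n:=\min\Big\{\frac{a}{2a'}[m'-\ell]_+,\ kp\Big\}.$$
Again $x>0$. Also $y>0$, since $y=0$ would give $p=n=0$ and $m=x>0$, which forces $y=a$. As before, $n\in N_{Y'}(y')$, and now $s\ge0$. If $s>0$, then $n$ is given by (10). In that case Step 2 applies, because truncating $n'$ only increases $E'$. Thus (6) holds, and Lemma 1 applies to each firm with $\tau x\le y$. If both firms satisfy this inequality, we are done.

Suppose that $\tau x>y$. Then $m=x>0$, so $y=a$ and $\bar x:=a/\tau<x$. Selling $a$ at the bid $\bar x$ earns $a^2/(2\tau)$, the largest possible profit. Both quantities are nonincreasing in both bids, because they solve the monotone system $y=\min\{a,[\alpha-x+ky']_+/b\}$ and its primed version, with $k^2<bb'$. Hence, if also $\tau'x'>y'$, the pair $(\bar x,\bar x')$ is an equilibrium.

Otherwise, $x'$ is a best response to $x$. Let $\hat x'$ be a best response to $\bar x$, with quantities $(\hat y,\hat y')$. If $\hat y=a$, then $(\bar x,\hat x')$ is an equilibrium. If $\hat y=0$, then $\hat x'$ earns the same profit against $x$. By monotonicity, $x'$ is then a best response to $\bar x$ as well, and $(\bar x,x')$ is an equilibrium.

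It remains to exclude $0<\hat y<a$. Put $\Delta y:=\hat y-a<0$ and $\Delta y':=\hat y'-y'$. Then $b\Delta y-k\Delta y'=x-\bar x>0$, so $\Delta y'<0$. The rival's optimal profit is positive, so no constraint is active. Its first-order condition is $\hat x'=D\hat y'$, where $D:=B'/(1+\tau'B')$. On the other hand, $m',n'\ge0$ gives $x'\ge Dy'$. Subtraction yields $b'\Delta y'-k\Delta y\ge-D\Delta y'>0$. Thus
$$\Delta y(b\Delta y-k\Delta y')+\Delta y'(b'\Delta y'-k\Delta y)<0,$$
contrary to the positive definiteness of $H$. ∎

## 4 Markets without equilibria

In this section, we show that the assumptions on $\zeta$ in Section 3 cannot be weakened.

### 4.1 Necessary conditions

The ISO's response is a projection onto $Y\times Y'$ in the inner product defined by $H$. The directional derivative of a projection onto a polyhedron is the projection onto the critical cone [2, Theorem 4.1.1]. Here a direction $d=(u,u')$ is *critical* if it satisfies the following conditions and their primed versions:

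- $u_i\ge0$ when $y_i=0$, with equality when $\mu_i>0$;
- $\sum_iu_i\le0$ when the firm is at capacity, with equality when $\lambda>0$.

Let $S_i^+$ be the rate at which $y_i$ falls when $x_i$ alone is raised. Let $S_i^-$ be the rate at which $y_i$ rises when $x_i$ alone is lowered. The cited result gives
$$1/S_i^\pm=\min\{d^\top Hd\mid d\text{ critical},\ u_i=\mp1\},\tag{13}$$
where $S_i^\pm=0$ if there is no such $d$.

**Lemma 2** There are $C,\delta>0$, depending only on $a,a',\beta,\zeta$, such that every B-stationary equilibrium has the following properties.

(i) $x_i\mu_i=0$, and $x_i,y_i\le C\alpha_i$.

(ii) If $\lambda>0$, then $\sum_i\tau_ix_i\ge a$.

(iii) $x_iS_i^--r_i\le p_i\le x_iS_i^++r_i$, where $r_i:=C\sum_{j\ne i}x_j$.

(iv) $S_i^\pm\le1/B_i$. Moreover, $S_i^+\le1/(B_i+\delta)$ if the rival is at capacity and $k_i<0$, or if $\lambda'>0$ and $k_i\neq0$.

*Proof.* (i) If $x_i,\mu_i>0$, lowering $x_i$ saves transaction costs and changes no quantity. By (3),
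$$b_iy_i^2-2k_iy_iy_i'+b_i'y_i'^2\le\alpha_i(y_i+y_i'),$$
which bounds the quantities. If $x_i>0$, then $x_i\le\alpha_i+k_iy_i'$.

(ii) A small common increase of all the firm's bids changes no quantity. It changes the profit at the rate $a-\sum_i\tau_ix_i$.

(iii) Differentiate the profit with respect to $x_i$ in both directions, and use the Lipschitz continuity of the response. If $x_i=0$, the left inequality is trivial.

(iv) Without the criticality condition, the minimum in (13) is $B_i$. For $u_i=-1$, it is attained only when $u_i'=-k_i/b_i'$ and all other components vanish. This direction violates $\sum_ju_j'\le0$ in the first case and $\sum_ju_j'=0$ in the second. Imposing the violated constraint strictly raises the minimum. ∎

We also use deviations expressed in quantities. Suppose that $\lambda=\lambda'=0$ and $\mu_i=0$. By adjusting $x_i$, the firm can move $y_i$, while the rival's quantity follows the rule $y_i'=[\alpha_i-x_i'+k_iy_i]_+/b_i'$. The firm's marginal profit per unit of $y_i$ is
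$$\begin{cases}x_i-B_ip_i&\text{if } y_i'>0\text{ along the move},\\ x_i-b_ip_i&\text{if } y_i'=0\text{ along the move}.\end{cases}\tag{14}$$
Such moves can be combined over nodes, provided that bids and quantities remain nonnegative and both capacity constraints remain satisfied.

### 4.2 Three families of examples

**Theorem 3** Fix $a^{\rm I},a^{\rm II},\beta,\zeta$. In each of the following cases, there is a nonempty open set of positive $(\alpha,\tau)$ for which the market has no B-stationary equilibrium.

(a) $\zeta_i<\zeta_i^*$ at some node.

(b) $\zeta_i>\zeta_i^*$ at some node and $\zeta_j=\zeta_j^*$ at another.

(c) $\zeta_i>\zeta_i^*$ at two or more nodes.

In cases (a) and (b), the set can be chosen to satisfy (9) for any given $\varepsilon>0$.

*Proof.* In each case we specify a limiting regime for $(\alpha,\tau)$. We suppose that a sequence of markets in this regime has B-stationary equilibria, and derive a contradiction. All markets sufficiently far into the regime then have no such equilibrium, and they include a nonempty open set. By Lemma 2(i), we may pass to a subsequence along which the equilibria converge and the active sets are constant. Items (i)–(iv) below refer to Lemma 2.

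**Case (a).** This is Edgeworth's mechanism, placed in a network. Let $k_1<0$, omit the index 1, and put $c:=-k$. Since $0<c<\min\{b,b'\}$, the system
$$(b+B)w+cw'=1,\qquad cw+(b'+B')w'=1$$
has a unique solution, which is positive. Put $\alpha_0:=\min\{a/w,a'/w'\}$, so that $\alpha_0\le(b+B)a+ca'$. Fix $\bar\alpha\in(\alpha_0,\alpha_0+\delta a)$. The regime is
$$\alpha_1\to\bar\alpha,\qquad\alpha_j\to0\ \ (j\ge2),\qquad\tau,\tau'\to0.$$
Then $r_1,r_1'\to0$, and eventually $\lambda=\lambda'=0$ by (ii).

Both limiting quantities at node 1 are positive. Indeed, suppose that $y\to0$. Then the firm has spare capacity. Since $y'\le\alpha_1/b'$, (3) shows that the limit of $x$ is at least $\bar\alpha(1-c/b')>0$. Hence $\mu=0$, and (13) gives $S^-\ge1/b$. This contradicts (iii).

If the firm has spare capacity, then $(1,-c/b')$ is a critical direction at node 1. Thus $S^-=1/B$, and (iii) and (iv) give $x=By$ in the limit. If the rival is at capacity, they give $x\ge(B+\delta)y$. The same holds with the roles exchanged, so either both firms have spare capacity or both are at capacity.

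In the first situation, the limit is $(y,y')=\bar\alpha(w,w')$, which forces $\bar\alpha\le\alpha_0$. In the second,
$$\bar\alpha=x+ba+ca'\ge(b+B+\delta)a+ca'\ge\alpha_0+\delta a.$$
Both conclusions contradict the choice of $\bar\alpha$.

**Case (b).** Let $k_1>0$ and $k_2=0$. By (2), $G:=ab_2=a'b_2'$. Fix $h\in(0,1)$ and $\bar\alpha$ with
$$\frac{2+h}{1+h}\,G<\bar\alpha<2G.$$
The regime is $\alpha_2\to\bar\alpha$ and $\tau_2\to h/b_2$, while all other components of $\alpha,\tau,\tau'$ tend to zero. Since $\tau_2\alpha_2<2ha$ eventually, (9) holds if $h$ is small. Note that $r_2,r_2'\to0$.

By (3), (iii) and (iv), the limit of $y_2'$ is at most $\bar\alpha/(2b_2')<a'$. So the rival has spare capacity. If the firm also had spare capacity, then $\mu_2=0$ by (3) and (i), and $S_2^-=1/b_2$. In the limit, (iii) would give $(1+h)(\bar\alpha-b_2y_2)\le b_2y_2$, and hence $y_2>a$.

Therefore the firm is at capacity and $y_2\to a$. The limit of $\tau_2x_2$ is at most $h(\bar\alpha-G)/b_2<a$. Thus $\lambda=0$ by (ii), and $x_2\to\bar\alpha-G$.

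The firm's marginal profit (14) at node 2 tends to $(1+h)\bar\alpha-(2+h)G>0$. At every other node it tends to zero. Any sales elsewhere could profitably be moved to node 2, so $y_j=0$ for all $j\ne2$. By (3), $x_1>0$, and so $\mu_1=0$.

Now let the rival change $x_1'$. If $x_1'=0$, then $y_1'>0$ and raising the bid is profitable. Thus $x_1'>0$ and $\mu_1'=0$. Raising $x_1'$ lowers $y_1'$ at a rate of at most $1/b_1'$ and changes no other quantity. Lowering $x_1'$ makes $\lambda$ positive and draws the firm's supply from node 2 to node 1. By (3), $y_1'$ then rises at the rate
$$\sigma:=\Big(b_1'-\frac{k_1^2}{b_1+b_2}\Big)^{-1}>\frac1{b_1'}.$$
The rival's other quantities do not change, because $k_2=0$ and $y_j$ stays zero for $j\ge3$. B-stationarity therefore requires $x_1'\sigma\le p_1'\le x_1'/b_1'$, which is impossible.

**Case (c).** Let $k_1,k_2>0$. Choose $\bar y\in(0,a')$ so that $\bar x:=(b_2'+k_2)(a'-\bar y)$ satisfies
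$$B_2'\bar y<\bar x<(B_2'+\delta)\bar y.\tag{15}$$
Put $\bar\alpha:=b_2a-k_2\bar y$. By (2), $\bar\alpha>0$ and $\bar x=\bar\alpha-b_2'\bar y+k_2a$. The regime is
$$\alpha_2\to\bar\alpha,\qquad\alpha_1\to0,\qquad\alpha_j=o(\alpha_1)\ \ (j\ge3),\qquad\tau_2\alpha_1\to\infty,$$
while all other components of $\tau,\tau'$ tend to zero. Then $r_2,r_2'\to0$, and $\lambda'=0$ by (ii). By (iii), $\tau_2x_2\le a+r_2$. Hence $x_2=o(\alpha_1)$ and $r_1=o(\alpha_1)$.

We first determine the limit at node 2. Suppose that the firm has spare capacity. In the limit, $b_2y_2=\bar\alpha+k_2y_2'$, so $y_2'\le\bar y$ and $x_2'\ge\bar x$. The direction $(k_2/b_2,1)$ at node 2 is then critical. The primed version of (iii) gives $x_2'\le B_2'y_2'$ in the limit, contrary to (15).

So the firm is at capacity and $y_2\to a$. In the limit, (3) gives $\lambda=k_2(y_2'-\bar y)$, and therefore $y_2'\ge\bar y$ and $x_2'\le\bar x$. If $\lambda>0$ along the sequence, the primed versions of (iii) and (iv) give $x_2'\ge(B_2'+\delta)\bar y$ in the limit, again contrary to (15). Thus
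$$\lambda=0,\qquad y_2'\to\bar y,\qquad x_2'\to\bar x,$$
and the rival has spare capacity. Also $x_2>0$, since otherwise (iii) would give $y_2\le r_2\to0$.

We turn to node 1. By (3) and (i), $\mu_1=0$. Moving the firm's supply from node 2 to node 1 is a critical direction, so (iii) and (iv) give
$$\frac{x_1}{b_1+b_2}-o(\alpha_1)\le p_1\le\frac{x_1}{B_1}+o(\alpha_1).$$
Since $x_1+b_1y_1\ge\alpha_1$, the right inequality keeps $x_1/\alpha_1$ away from zero. The left inequality then gives $p_1>0$, and hence $y_1>0$.

Suppose that $y_1'>0$. The rival can lower $y_1'$ at the rate $b_1/k_1$ and raise $y_2'$ at the rate $b_2/k_2$. This leaves $y_1+y_2$ unchanged. By (14) and (15), the rival's profit changes at a rate tending to $(b_2/k_2)(\bar x-B_2'\bar y)>0$. Therefore $y_1'=0$. It follows that $x_1'>0$ and $\mu_1'=0$.

Finally, let the firm move sales between nodes 1 and 2. If it moves them toward node 1, then $y_1'$ becomes positive. If it moves them away, then $y_1'$ stays zero. By (14), the two directional derivatives are
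$$(x_1-B_1p_1)-(x_2-B_2p_2)\qquad\text{and}\qquad(x_2-B_2p_2)-(x_1-b_1p_1).$$
Their sum is $(b_1-B_1)p_1>0$, which contradicts B-stationarity. ∎

For instance, take $M=1$, $a=a'=\beta_1=1$ and $\zeta_1=1/2$. Then $b=3/2$, $c=1/2$ and $B=4/3$, and we may take $\delta=1/6$. For every $\alpha_1\in(10/3,7/2)$, there is no equilibrium once the transaction costs are small enough.

## 5 Classification and application

Theorems 1–3 together cover every value of $\zeta$.

**Theorem 4** Fix $M,a^{\rm I},a^{\rm II},\beta,\zeta$. Let "equilibrium" mean any one of L/F Nash, S-stationary, or B-stationary equilibrium.

(a) There is $\varepsilon>0$ such that an equilibrium exists for all positive $(\alpha,\tau)$ satisfying (9) if and only if $\zeta_i>\zeta_i^*$ for all $i$ or $\zeta=\zeta^*$.

(b) For $M\ge2$, an equilibrium exists for all positive $(\alpha,\tau)$ if and only if $\zeta=\zeta^*$.

For $M=1$, a L/F Nash equilibrium exists for all positive $(\alpha,\tau)$ if and only if $\zeta_1\ge\zeta_1^*$.

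*Proof.* Sufficiency follows from Theorems 1 and 2. If the condition in (a) fails, then Theorem 3(a) or 3(b) applies. The only further case in (b) is $\zeta_i>\zeta_i^*$ for all $i$, which is covered by Theorem 3(c). For $M=1$, necessity follows from Theorem 3(a). ∎

The experiments in [5] impose upper bounds $x\le\xi$ on the bids. Our results remain valid with such bounds if $\xi_i>\alpha_i+|k_i|a'$ for both firms. Indeed, the proof of Lemma 2(i) shows that these bounds are inactive at every B-stationary equilibrium.

We now apply the examples to Algorithm I of [5], run without its stopping test. In sweep $t$, each firm in turn minimizes its negative profit plus $\rho_t/2$ times the squared residuals of its MPCC constraints, where $\rho_t\to\infty$.

**Corollary 1** In the markets of Theorem 3, no run of Algorithm I satisfies the hypotheses of [5, Theorem 1]. Moreover, no run in which the penalized problems are solved globally converges, whatever the initial point and the sequence $\rho_t\to\infty$.

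*Proof.* Those hypotheses would produce an S-stationary equilibrium, which proves the first assertion.

Suppose that a globally solved run converges. Compare a firm's iterate with any fixed bid $\hat x\ge0$, completed by the exact solution of (3) against the rival's current bid. The comparison point has zero penalty. Thus the penalty terms of the iterates are bounded, and the limit is feasible. Since the ISO's response is continuous, the limiting profit is at least that of $\hat x$. The limit is therefore a L/F Nash equilibrium, a contradiction. ∎

## 6 Conclusion

In this paper, we classified the interventionism parameters that guarantee an equilibrium in the two-firm electricity market with capacity constraints. With small transaction costs, intervention above $\beta_ia^{\rm I}a^{\rm II}$ at every node yields an S-stationary L/F Nash equilibrium, whereas a single node below that level can destroy all stationary equilibria. With arbitrary transaction costs and at least two nodes, the only guarantee is the level that exactly cancels the interaction between the firms. We did not determine the best constant in (9), nor whether the Gauss-Seidel penalty method converges in the markets of Theorem 1.
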